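# Sharp Error Bounds for Two-Step Linear Discriminant Analysis with Estimated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step linear discriminant analysis (LDA) computes an LDA score for each of $q$ subgroups of $p$ features and then applies LDA to the scores. The error bound of Nguyen, Frenzel and Bandt assumes known means and a known separable covariance matrix. We remove these assumptions for two normal classes with common covariance, Mahalanobis distance $\Delta$ and $n/2$ training observations each. Our bound depends on a block condition number $k$ and on $T=4pq/(n\Delta^2)$. It holds when $n$ is large compared with $p+q$ and $\Delta^{-2}$, and it is asymptotically the exact worst case when $0<kT\le2$. For large $T$ the method can be worse than guessing. When the second step is trained on enough held-out data, we find the asymptotic worst case in closed form for all $k$, all $T$ and all limits of $p/n$ below one. No other way of combining the scores improves this worst case.

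## 1 Introduction

Let two equally likely classes be normally distributed in $\mathbb R^d$, with means $\mu_1\ne\mu_2$ and a common positive definite covariance matrix $\Sigma$. Put

$$\alpha=\mu_1-\mu_2,\qquad \mu=\tfrac12(\mu_1+\mu_2),\qquad \Delta^2=\alpha^\top\Sigma^{-1}\alpha .$$

The best classifier is the sign of Fisher's function $(X-\mu)^\top\Sigma^{-1}\alpha$. Its error rate is $e_1=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function. We measure a classifier with error rate $e$ by its *efficiency* $r=\Phi^{-1}(e)/\Phi^{-1}(e_1)$. Thus $r=1$ is optimal and $r=0$ is guessing.

Suppose that the parameters are estimated from $n/2$ observations of each class, and set

$$T=\frac{4d}{n\Delta^2}.$$

If $\Delta$ is fixed and $d/n$ has a limit in $(0,1)$, ordinary LDA has efficiency

$$r=\sqrt{\frac{1-d/n}{1+T}}+o_P(1). \tag{1}$$

See Wang and Jiang (2018, Theorem 2.3), and Raudys and Young (2004) for the history. The denominator is due to the estimated means and the numerator to the estimated covariance.

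Bickel and Levina (2004) avoid the second loss by ignoring correlations, and they bound the price with the Kantorovich inequality. Nguyen, Frenzel and Bandt (2014) keep part of the correlations. They split the $d=pq$ features into $q$ subgroups, apply LDA in each, and apply LDA again to the scores. A similar architecture was used by Gerson et al. (2006). For known means and known $\Sigma=U\otimes V$, the main theorem of Nguyen et al. gives

$$r\ge\frac{2\sqrt\kappa}{1+\kappa}, \tag{2}$$

where $\kappa=\kappa(U_0)$ is the condition number of the correlation matrix $U_0$ of $U$.

With known parameters two-step LDA cannot beat LDA, so (2) does not explain its success on small samples. The thesis of Nguyen (2013) treats more steps and studies the error for growing dimension in order to choose subgroup sizes. We know it only from its summary. We are not aware of a sharp worst-case bound with estimated parameters, there or elsewhere.

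In this paper we prove such bounds. The covariance need not be separable, and $\kappa$ is replaced by a block condition number $k$, which can be taken equal to $\kappa$ in the separable case.

Theorem 1 concerns the original method, with both steps trained on the same sample. It gives $r\ge g(k,T)-o_P(1)$ for fixed $k$, $p+q=o(n)$ and $n\Delta^2\to\infty$. The function $g$ equals (2) at $T=0$ and cannot be improved for $0<kT\le2$. It satisfies

$$g(k,T)\ge\sqrt{\frac{4k}{(1+k)^2}-5T}$$

whenever the radicand is positive. Theorem 2 gives the exact asymptotic worst case for every $T$ when the second step uses enough held-out data. It also allows $p$ to be proportional to $n$.

## 2 Two-step LDA with Estimated Parameters

A subscript $i$ on a vector in $\mathbb R^d$ denotes its part in subgroup $i$, and $\Sigma_{ij}$ are the corresponding blocks. We write $|\cdot|$ for the Euclidean norm and $\|w\|_\Sigma^2=w^\top\Sigma w$. Projections of weight vectors are taken in the $\Sigma$ inner product.

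Let $\hat\alpha$ and $\hat\mu$ be the difference and the midpoint of the sample means. The pooled covariance has the form $\hat\Sigma=Z^\top Z/\nu$, where $\nu=n-2$ and $Z=(Z_1,\dots,Z_q)$ has $\nu$ independent $N(0,\Sigma)$ rows. The variables $\hat\alpha$, $\hat\mu$ and $Z$ are independent.

The first step produces the scores $(X-\hat\mu)_i^\top\hat\Sigma_{ii}^{-1}\hat\alpha_i$. Rescaling a score does not affect the second step, so we use the directions

$$b_i=\frac{\hat\Sigma_{ii}^{-1}f_i}{f_i^\top\hat\Sigma_{ii}^{-1}f_i},\qquad f_i=\frac{\hat\alpha_i}{|\hat\alpha_i|}.$$

Let $B$ and $F$ be the block diagonal $d\times q$ matrices with blocks $b_i$ and $f_i$. If the second step is trained on the same sample, the classifier is the sign of $\hat w^\top(X-\hat\mu)$, where

$$\hat w=B(B^\top\hat\Sigma B)^{-1}B^\top\hat\alpha .$$

We call this the *one-sample rule*. Its error rate given the training data is $\hat e_2$.

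For a weight vector $w$ let $\eta(w)=w^\top\alpha/(\Delta\|w\|_\Sigma)$. This is the cosine of the $\Sigma$-angle between $w$ and $\Sigma^{-1}\alpha$. The two class errors of the one-sample rule are $\Phi(-\frac\Delta2\eta(\hat w)\pm\tau)$, where $\tau=\hat w^\top(\hat\mu-\mu)/\|\hat w\|_\Sigma$. Hence

$$|r-\eta(\hat w)|\le 2|\tau|/\Delta,\qquad \tau\sim N(0,1/n). \tag{3}$$

## 3 Separable and Non-separable Models

Our only assumption on $\Sigma$ is that, for some $\lambda_1,\dots,\lambda_q>0$,

$$\Lambda\preceq\Sigma\preceq k\Lambda,\qquad \Lambda=\operatorname{diag}(\lambda_1\Sigma_{11},\dots,\lambda_q\Sigma_{qq}). \tag{4}$$

Every $\Sigma$ satisfies (4) for some $k$. If $\Sigma=U\otimes V$, one may take $k=\kappa(U_0)$, or the condition number of any positive diagonal rescaling of $U$. For the computation of the best rescaling see Qu et al. (2022).

The scores do not change when $X$ is replaced by $\Lambda^{-1/2}X$. Dividing $\alpha$ and $\hat\alpha$ by $\Delta$ does not change any direction. In the proofs we therefore assume

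$$I\preceq\Sigma\preceq kI,\quad \Sigma_{ii}=\sigma_i^2I,\quad \alpha^\top\Sigma^{-1}\alpha=1,\quad \hat\alpha=\alpha+\xi,\quad \xi\sim N\big(0,\tfrac Td\Sigma\big).$$

Then $\eta(w)=w^\top\alpha/\|w\|_\Sigma$. The letter $C$ denotes constants that depend only on $k$.

We use two published results. First, the singular values of a standard normal $\nu\times m$ matrix with $m\le\nu$ lie within $\sqrt m+\sqrt{2t}$ of $\sqrt\nu$, with probability at least $1-2e^{-t}$ (Davidson and Szarek 2001).

Second, let $Z_1,\dots,Z_q$ be centred and jointly normal, with joint covariance at most $k$ times its block diagonal part. This holds for our $Z$. Then nonnegative measurable functions $\varphi_i$ satisfy

$$E\prod_i\varphi_i(Z_i)\le\prod_i\big(E\varphi_i(Z_i)^k\big)^{1/k} \tag{5}$$

(Chen, Dafnis and Paouris 2015, Theorem 1(i)). Take $\varphi_i=e^{s\psi_i}$ with bounded centred $\psi_i$ and compare the terms of order $s^2$. By approximation we obtain, for all square integrable $\psi_i$,

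$$\operatorname{Var}\sum_i\psi_i(Z_i)\le k\sum_i\operatorname{Var}\psi_i(Z_i). \tag{6}$$

**Lemma 1.** *Let $p\le\nu$ and condition on $\hat\alpha$. The vector $\omega_i=Z_i(f_i-b_i)$ is spherically symmetric in $\mathbb R^\nu$, with $|\omega_i|^2\sim\sigma_i^2\chi^2_{p-1}$. The vector $b_i-f_i$ is spherically symmetric in $f_i^\perp$, and $|b_i-f_i|^2$ is distributed as the ratio $\chi^2_{p-1}/\chi^2_{\nu-p+2}$ of independent variables.*

*Proof.* The vector $b_i$ minimizes $|Z_ib|$ subject to $f_i^\top b=1$. So $f_i-b_i$ is the coefficient vector, and $\omega_i$ the fitted vector, in the least squares regression of $Z_if_i$ on the restriction of $Z_i$ to $f_i^\perp$. Response and regressors are independent, with i.i.d. $N(0,\sigma_i^2)$ entries. The symmetries follow from rotation invariance. The two laws are the usual ones for the regression sum of squares and for Hotelling's statistic. ∎

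The next lemma shows that estimating the covariance is harmless once $n$ is large compared with $p+q$, although both steps use the same data.

**Lemma 2.** *Let $w_0$ be the projection of $\Sigma^{-1}\hat\alpha$ onto the range of $F$. Let $t\ge1$ and $\varepsilon_0=\sqrt{(p+q+t)/n}\le1/C$. With probability at least $1-Ce^{-t}$,*

$$\|\hat w-w_0\|_\Sigma\le C\varepsilon_0\|w_0\|_\Sigma,\qquad\text{and hence}\qquad|\eta(\hat w)-\eta(w_0)|\le C\varepsilon_0 .$$

*Proof.* Condition on $\hat\alpha$. Put $\Theta=F^\top\Sigma F\succeq I$ and $\varrho=\sqrt{3k(p+q+t)}$. By Lemma 1, the singular value bound and a union bound, the following hold outside an event of probability $Ce^{-t}$:

- $|\omega_i|\le\varrho$ for all $i$;
- every $Z_i$ has smallest singular value at least $\sqrt\nu/2$;
- the singular values of $ZF\Theta^{-1/2}/\sqrt\nu$ lie within $C\varepsilon_0$ of $1$.

The first two give $\|B-F\|=\max_i|b_i-f_i|\le C\varepsilon_0$.

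We next bound the matrix $Z(F-B)$, whose columns are the $\omega_i$. Let $\tilde\omega_i=\omega_i1\{|\omega_i|\le\varrho\}$. This is a spherically symmetric function of $Z_i$, so $E\exp(s\,u^\top\tilde\omega_i)\le\exp(s^2\varrho^2/2\nu)$ for unit vectors $u\in\mathbb R^\nu$. For unit vectors $c\in\mathbb R^q$, inequality (5) gives

$$E\exp\Big(s\sum_ic_i\,u^\top\tilde\omega_i\Big)\le\exp\Big(\frac{ks^2\varrho^2}{2\nu}\Big).$$

Take $1/4$-nets of both unit spheres, with at most $9^{\nu+q}$ pairs $(u,c)$. The operator norm is at most twice the maximum over these pairs (Vershynin 2018, Sect. 4.4). Since $q,t\le\nu$, Chernoff's bound shows that $\|(\tilde\omega_1,\dots,\tilde\omega_q)\|\le7\sqrt k\,\varrho$ with probability at least $1-e^{-t}$.

On the intersection of these events, $\|Z(F-B)\|\le C\varepsilon_0\sqrt\nu$. Hence $\hat\Theta=B^\top\hat\Sigma B$ satisfies

$$(1-C\varepsilon_0)\Theta\preceq\hat\Theta\preceq(1+C\varepsilon_0)\Theta .$$

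Our scaling gives $B^\top\hat\alpha=F^\top\hat\alpha$ exactly. Thus $\hat c=\hat\Theta^{-1}F^\top\hat\alpha$ and $c=\Theta^{-1}F^\top\hat\alpha$ satisfy $\|\hat c-c\|_\Theta\le C\varepsilon_0\|c\|_\Theta$. Since $\hat w=B\hat c$, $w_0=Fc$ and $\|c\|_\Theta=\|w_0\|_\Sigma$,

$$\|\hat w-w_0\|_\Sigma\le\|(B-F)\hat c\|_\Sigma+\|\hat c-c\|_\Theta\le C\varepsilon_0\|w_0\|_\Sigma.\qquad∎$$

The last lemma serves to identify projections in our examples.

**Lemma 3.** *Consider a sequence of models. Let $L=\{(c_il_i)_i:c\in\mathbb R^q\}$ for random nonzero $l_i\in\mathbb R^p$. Let $u\in L$, and let $w$ be the projection of $\Sigma^{-1}\psi$ onto $L$. Suppose that $|\psi-\Sigma u-R|\to0$ in probability. Suppose also that, uniformly over the $i$ for which $R_i$ is not identically zero,*

- *$q\,l_i^\top R_i\to0$ in probability;*
- *$q|l_i|^2$ is bounded away from zero in probability;*
- *$q^2E|R_i|^4$ is bounded.*

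*Then $\|w-u\|_\Sigma\to0$ in probability.*

*Proof.* Let $P_L$ be the Euclidean projection onto $L$. We have $\|w-u\|_\Sigma^2=(w-u)^\top(\psi-\Sigma u)$. Since $\Sigma\succeq I$, it follows that $\|w-u\|_\Sigma\le|P_L(\psi-\Sigma u)|$. Now $|P_LR|^2$ is the average of the variables $q(l_i^\top R_i)^2/|l_i|^2$. They tend to zero in probability and are bounded by the uniformly integrable $q|R_i|^2$. Hence $E|P_LR|^2\to0$. ∎

## 4 An Error Bound for the One-Sample Rule

Put $\rho=(k-1)/(k+1)$. For a point $(x,y)$ write $S=x^2+y^2$, and define

$$\mathcal D=\big\{x,y\ge0:\ S\le\rho(x+y\sqrt T)\big\},\qquad G(x,y)=\frac{1-\min\{x,\ S+y\sqrt T\}}{\sqrt{1+T-S}},$$

$$g(k,T)=\min_{\mathcal D}G .$$

On $\mathcal D$ we have $S\le\rho^2(1+T)$, so $G$ is continuous there. For $T=0$ we get $G=\sqrt{1-S}$ and $g(k,0)=2\sqrt k/(1+k)$, the constant in (2).

**Theorem 1.** *(a) Suppose that $\Sigma$ satisfies (4). Let $t\ge1$ and*

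$$\varepsilon=\sqrt{\frac{p+q+t}{n}}+\sqrt{\frac{t}{n\Delta^2}}\le\frac1C .$$

*With probability at least $1-Ce^{-t}$, the one-sample rule satisfies*

$$e_1\le\hat e_2\le\Phi\Big(\big(g(k,T)-C\varepsilon\big)\,\Phi^{-1}(e_1)\Big).$$

*(b) Fix $k\ge1$, $0<T\le2/k$ and $g'>g(k,T)$. Let $p,q,n\to\infty$ with $(p+q)/n\to0$ and $\Delta^2=4d/(nT)$. There are separable models with these $p,q,\Delta$ that satisfy (4), have $\kappa(U_0)\to k$, and in which $r$ converges in probability to a limit below $g'$.*

*Proof of (a).* The left inequality is the optimality of LDA. By (3) and Lemma 2 it suffices to show $\eta(w_0)\ge g(k,T)-C\varepsilon$. Put

$$a=\Sigma^{-1/2}\alpha,\qquad\tilde\xi=\Sigma^{-1/2}\xi,\qquad\hat a=a+\tilde\xi,\qquad w=\Sigma^{1/2}w_0,\qquad z=\hat a-w .$$

Then $|a|=1$, $\eta(w_0)=w^\top a/|w|$, and $w$ is the Euclidean projection of $\hat a$ onto the range of $\Sigma^{1/2}F$. As in the proof of (2), we use that $\hat\alpha$ lies in the range of $F$. This makes $z$ orthogonal to $\Sigma\hat a$, as well as to $w$. Write $\Sigma=\frac{k+1}2(I+\rho N)$ with $N$ symmetric and $\|N\|\le1$. The two orthogonality relations read

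$$|z|^2=z^\top\hat a=-\rho\,z^\top N\hat a. \tag{7}$$

Let $P$ be the Euclidean projection onto the span of $a$ and $Na$. It is deterministic and has rank at most two. So with probability at least $1-Ce^{-t}$, the three numbers $|P\tilde\xi|$, $|PN\tilde\xi|$ and $\big||\tilde\xi|-\sqrt T\big|$ are at most $\delta=C\sqrt{tT/d}\le C\varepsilon$.

Set $x=|Pz|$ and $y=|z-Pz|$, so that $S=|z|^2$. Then $|z^\top a|$ and $|z^\top Na|$ are at most $x$. Also $|z^\top\tilde\xi|$ and $|z^\top N\tilde\xi|$ are at most $y\sqrt T+2\delta\sqrt S$. From (7) and $z^\top a=S-z^\top\tilde\xi$ we obtain

$$S\le\rho(x+y\sqrt T)+2\delta\sqrt S,\qquad z^\top a\le\min\{x,\ S+y\sqrt T\}+2\delta\sqrt S .$$

By the first inequality, moving $(x,y)$ towards the origin by at most $2\delta$ gives a point $(x',y')\in\mathcal D$. Let $S'=x'^2+y'^2$ and $M=\sqrt{1+T}$. We have $\big||\hat a|^2-M^2\big|\le CM\delta$ and $\sqrt S\le|\hat a|\le CM$. Since $w^\top a=\hat a^\top a-z^\top a$ and $|w|^2=|\hat a|^2-S$,

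$$w^\top a\ge1-\min\{x',\ S'+y'\sqrt T\}-CM\delta,\qquad\big||w|^2-(M^2-S')\big|\le CM\delta .$$

The numerator of $G(x',y')$ has modulus at most $M$, and $M^2-S'\ge(1-\rho^2)M^2$. Therefore $\eta(w_0)\ge G(x',y')-C\delta$, which proves (a).

*Proof of (b).* By (3) and Lemma 2, $r=\eta(w_0)+o_P(1)$. For $k=1$ take $\Sigma=I$. Then $w_0=\hat\alpha$ and $\eta(w_0)\to(1+T)^{-1/2}=g(1,T)$. Now let $k>1$.

*Step 1: the minimum is attained where $S+y\sqrt T\le x$.* Suppose that $(x,y)\in\mathcal D$ and $S+y\sqrt T>x$. Then $x<\rho x+(1+\rho)y\sqrt T$, so $x=\lambda y\sqrt T$ with $0\le\lambda<k$. The inequality defining $\mathcal D$ gives

$$x\le\rho\,\frac{\lambda(\lambda+1)T}{1+\lambda^2T}.$$

The derivative of the right-hand side has the sign of $2\lambda+1-\lambda^2T$, which is positive because $\lambda T\le2$. Hence $x\le k(k-1)T/(1+k^2T)<1$. By continuity there is $\lambda'\in[1,k]$ with

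$$x=\frac{\lambda'(\lambda'-1)T}{1+\lambda'^2T}.$$

Put $y'=x/(\lambda'\sqrt T)$. Then $x^2+y'^2+y'\sqrt T=x$, so $y'<y$. Moreover $(x,y')\in\mathcal D$, because $\lambda'-1\le\rho(\lambda'+1)$. Both $G(x,y')$ and $G(x,y)$ have numerator $1-x>0$, so $G(x,y')\le G(x,y)$.

The part of $\mathcal D$ where $S+y\sqrt T\le x$ is convex, and the inequality is strict at $(\rho,0)$. We can therefore fix $(x,y)\in\mathcal D$ with $S+y\sqrt T<x$ and $G(x,y)<g'$.

*Step 2: a configuration in $\mathbb R^3$.* Take a unit vector $a\in\mathbb R^2$ and a vector $z'\in\mathbb R^2$ with $|z'|=x$ and $z'^\top a=S+y\sqrt T$. They are not parallel. The number $y\sqrt T-S/\rho$ lies in $[-x,x]$, so there is a reflection $N$ of the plane with $z'^\top Na=y\sqrt T-S/\rho$. Define

$$W=\tfrac{k+1}2(I+\rho N),\qquad\beta=W^{1/2}a,\qquad\hat a=(a,\sqrt T),\qquad z=(z',-y),\qquad w=\hat a-z .$$

The eigenvalues of $W$ are $1$ and $k$. By construction $z^\top\hat a=S=|z|^2$. So $z\perp w$, and the cosine between $w$ and $(a,0)$ is $G(x,y)$. By the choice of $N$ we also have $z\perp(Wa,k\sqrt T)$.

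Choose orthonormal coordinates in the plane such that $W^{1/2}z'=(0,c)^\top$. Then $\beta_1\ne0$. The vectors

$$w_1=\big(W^{1/2}(\beta_1,0)^\top,\ 0\big),\qquad w_2=\big(W^{1/2}(0,\beta_2)^\top,\ k\sqrt T\big)$$

are linearly independent. They are orthogonal to $z$, since $w_1$ and $w_1+w_2=(Wa,k\sqrt T)$ are. Hence $w=\theta_1w_1+\theta_2w_2$ for some $\theta_1,\theta_2$. With $D=\operatorname{diag}(\theta_1,\theta_2)$, this identity and $w_2\perp z$ give

$$\beta-WD\beta=(0,c)^\top,\qquad\beta_2c+(1-k\theta_2)kT=0. \tag{8}$$

*Step 3: the model.* Split the subgroups into sets $I_1,I_2$ of sizes $q_1,q_2$, where $q_1\to\infty$ and $q_1/q\to0$. Let $\iota_1,\iota_2\in\mathbb R^q$ be their indicator vectors, scaled to unit length. Let $U$ act as $W$ on the span of $\iota_1,\iota_2$ and as $kI$ on the orthogonal complement. For a unit vector $v\in\mathbb R^p$ put

$$\Sigma=U\otimes I,\qquad\alpha=(\beta_1\iota_1+\beta_2\iota_2)\otimes v .$$

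Then (4) holds and $\alpha^\top\Sigma^{-1}\alpha=1$. The diagonal entries of $U$ tend uniformly to $k$, so $\kappa(U_0)\to k$.

Let $u_i=\theta_j\hat\alpha_i$ for $i\in I_j$. The part of $\xi$ in $I_1$ has squared norm $O_P(q_1/q)$. Since $U-kI$ has rank one, $\Sigma-kI$ maps the noise part of $u$ to a vector of squared norm $O_P(1/q)$. By (8), $\hat\alpha-\Sigma u=R+o_P(1)$, where $R_i=0$ on $I_1$ and

$$R_i=c\,v/\sqrt{q_2}+(1-k\theta_2)\xi_i\qquad(i\in I_2).$$

As $p\to\infty$, we have $q|\xi_i|^2\to kT$ and $\sqrt q\,v^\top\xi_i\to0$ in probability. For $i\in I_2$ it follows that $q|\hat\alpha_i|^2\to\beta_2^2+kT$, and by (8) that $q\,\hat\alpha_i^\top R_i\to0$. Lemma 3, with $l_i=\hat\alpha_i$ and $\psi=\hat\alpha$, yields $\|w_0-u\|_\Sigma\to0$. Finally,

$$u^\top\alpha\to\beta^\top D\beta=w^\top(a,0),\qquad\|u\|_\Sigma^2\to\beta^\top DWD\beta+k^2\theta_2^2T=|w|^2 .$$

Thus $\eta(w_0)\to G(x,y)<g'$. ∎

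The function $g$ has a simple lower bound, which is exact to first order in $T$.

**Proposition 1.** *Put*

$$g_0=\frac{4k}{(1+k)^2}-\Big(1+\frac{4k^2}{(1+k)^2}\Big)T .$$

*If $g_0>0$, then $g(k,T)\ge\sqrt{g_0}$. For fixed $k>1$ and $T\to0$, we have $g(k,T)^2=g_0+O(T^2)$.*

*Proof.* On $\mathcal D$ we have $2S\le2\rho x+2\rho y\sqrt T\le\rho^2+x^2+2\rho y\sqrt T$. Hence

$$S+2y\sqrt T\le\rho^2-y^2+2(1+\rho)y\sqrt T\le\rho^2+(1+\rho)^2T .$$

With $A=1+T-S$ and $J=T+y\sqrt T$, this says $A-2J\ge g_0$. If $g_0>0$, then

$$G\ge(A-J)/\sqrt A\ge\sqrt{A-2J}\ge\sqrt{g_0}.$$

For the expansion take the boundary point of $\mathcal D$ with $y=(1+\rho)\sqrt T$ and $x=\rho+O(T)$. For small $T$ it satisfies $S+y\sqrt T<x$, and each inequality above is tight up to $O(T^2)$. ∎

For large $k$ and $T$ no positive bound is possible.

**Proposition 2.** *Let $U'$ be the $3\times3$ correlation matrix with $u'_{12}=u'_{13}=4/5$ and $u'_{23}=1/2$, and let $\Sigma=I_{q/3}\otimes U'\otimes I_p$. Fix a sufficiently large $T$, and let $p,q,n,\Delta$ be as in Theorem 1(b), with $q$ divisible by $3$. For suitable means, the efficiency of the one-sample rule converges in probability to a negative number.*

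*Proof.* Let $\alpha_i=\beta v/\sqrt{q/3}$ in the first subgroup of each triple and $\alpha_i=0$ in the others, where $|v|=1$ and $\beta^2(U'^{-1})_{11}=1$. The Gram matrix of the $\hat\alpha_i$ in a triple, multiplied by $q/3$, converges to

$$H=\operatorname{diag}(\beta^2,0,0)+\tfrac T3U' .$$

Let $\theta$ solve $(U'\circ H)\theta=\operatorname{diag}H$, where $\circ$ is the entrywise product. Put $u_i=\theta_j\hat\alpha_i$ for the $j$-th subgroup of each triple. Lemma 3 needs only a positive lower bound on the eigenvalues of $\Sigma$, and it applies with $R=\hat\alpha-\Sigma u$. So $\eta(w_0)$ tends to a positive multiple of $\theta_1$, and by (3) and Lemma 2 so does $r$. As $T\to\infty$, $\theta$ tends to $(U'\circ U')^{-1}(1,1,1)^\top$. The first entry of this vector is

$$\frac{5/4-2(4/5)^2}{5/4-2(4/5)^4}<0.\qquad∎$$

## 5 An Error Bound for a Held-out Second Step

In Proposition 2 the second step takes the noise fitted by the first step for signal. The usual remedy is to train it on other data, as in stacked generalization (Wolpert 1992). The *held-out rule* computes the first step as before. It then applies LDA to the scores of an independent sample with $n'/2$ observations of each class.

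For $0\le\gamma<1$ put $\ell=k/(1-\gamma)$, and define $h=h(k,T,\gamma)>0$ by

$$h^2=\begin{cases}\dfrac{4k(1-\ell T)}{(1+\ell)^2}&\text{if }2k(1-\ell T)\ge1+\ell,\\[2ex]\dfrac1{1+\ell-k+k\ell T}&\text{otherwise.}\end{cases}$$

For $T=\gamma=0$ this is again the constant in (2).

**Theorem 2.** *Fix $k\ge1$. Let $n\to\infty$, $n\Delta^2\to\infty$ and $p/n\to\gamma<1$. Let $4d/(n\Delta^2)$ converge to a finite limit $T\ge0$.*

*(a) If $q/n'\to0$ and $q/(n'\Delta^2)\to0$, then in every sequence of models satisfying (4) the held-out rule has $r\ge h(k,T,\gamma)-o_P(1)$.*

*(b) If $p,q\to\infty$ with $q$ even, there are separable models with these $p,q,\Delta$ and with $\kappa(U_0)=k$ in which every classifier that uses $X$ only through the $q$ scores has $r\le h(k,T,\gamma)+o_P(1)$.*

*Proof.* Put $Q(m)=(1+\ell)m-k(1-\ell T)$. The derivative of $m^2/Q(m)$ has the sign of $(1+\ell)m-2k(1-\ell T)$, whose zero is at most $k$. Therefore

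$$h^2=\min_{1\le m\le k}\frac{m^2}{Q(m)}. \tag{9}$$

Let $L$ be the range of $B$ and $\eta_L=\max_{w\in L}\eta(w)$. Given the first sample, the scores of a new observation are normal in both classes, with Mahalanobis distance $\Delta\eta_L$. So every classifier based on them has $r\le\eta_L$.

The vector $l$ with parts $l_i=|\hat\alpha_i|b_i$ lies in $L$. Write $l=\alpha+\xi+\zeta$, where $\zeta_i=|\hat\alpha_i|(b_i-f_i)$. By Lemma 1, $|b_i-f_i|^2$ has mean $(p-1)/(\nu-p)$ and converges to $\gamma/(1-\gamma)$ in $L^1$. For any vector $\psi$ that is a function of $\hat\alpha$, spherical symmetry and Minkowski's inequality give

$$E\big[(\psi^\top\zeta)^2\mid\hat\alpha\big]\le\frac{\big(\sum_i|\psi_i||\hat\alpha_i|\big)^2}{\nu-p}\le\frac{|\psi|^2|\hat\alpha|^2}{\nu-p}. \tag{10}$$

*(a)* Let $m=|\alpha|^2\in[1,k]$. The inner products of $\xi$ with $\alpha$ and $\Sigma\alpha$ tend to zero in probability. By (10), so do those of $\zeta$ with $\alpha$, $\Sigma\alpha$ and $\xi$. Furthermore

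$$|\xi|^2\le kT+o_P(1),\qquad|\zeta|^2=\frac\gamma{1-\gamma}\big(m+|\xi|^2\big)+o_P(1).$$

The inequality $\Sigma+k\Sigma^{-1}\preceq(k+1)I$, familiar from the proof of the Kantorovich inequality, gives $\alpha^\top\Sigma\alpha\le(k+1)m-k$. Consequently $l^\top\alpha=m+o_P(1)$ and

$$\|l\|_\Sigma^2\le(k+1)m-k+k\Big(kT+\frac\gamma{1-\gamma}(m+kT)\Big)+o_P(1)=Q(m)+o_P(1).$$

By (9), $\eta_L\ge\eta(l)\ge h-o_P(1)$.

Now condition on the first sample and whiten the $q$ scores. Since $q/n'\to0$, their sample covariance in the second sample is $I+o_P(1)$ in operator norm. Their sample means have errors $O_P(\sqrt{q/n'})=o_P(\Delta)$, while the true means are $\Delta\eta_L$ apart. So the direction of the second step is wrong by an angle $o_P(1)$, and its threshold by $o_P(\Delta)$. This gives $r=\eta_L+o_P(1)$.

*(b)* Let $m$ attain the minimum in (9), and write $m=s+k(1-s)$ with $s\in[0,1]$. Let $\Pi$ be the Euclidean projection onto the constant vectors of $\mathbb R^q$. Take

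$$U=kI-(k-1)\Pi,\qquad\Sigma=U\otimes I,\qquad\alpha_i=v+(-1)^iv',$$

where $v\perp v'$, $|v|^2=s/q$ and $|v'|^2=k(1-s)/q$. Then $\kappa(U_0)=k$, $\alpha^\top\Sigma^{-1}\alpha=1$ and $|\alpha|^2=m$.

With bars denoting averages over $i$, we have $(\Sigma l)_i=kl_i-(k-1)\bar l$ and $\bar l=v+\bar\xi+\bar\zeta$. Directly, $q|\bar\xi|^2=O_P(1/q)$. Given $\hat\alpha$, each $\zeta_i$ is a centred function of $Z_i$, so (6) gives $q|\bar\zeta|^2=O_P(1/q)$. Put $c=m/Q(m)$ and $u=cl$. Then $\alpha-\Sigma u=R+o_P(1)$, with

$$R_i=\alpha_i-c\big(kl_i-(k-1)v\big).$$

By Lemma 1 and (10), the following limits hold in probability, uniformly in $i$:

$$q\,l_i^\top\alpha_i\to m,\qquad q\,l_i^\top v\to s,\qquad q|l_i|^2\to\frac{m+kT}{1-\gamma}.$$

Since $(k-1)s=k-m$, we get $q\,l_i^\top R_i\to m-cQ(m)=0$. Lemma 1 also shows that $q^2E|R_i|^4$ is bounded for large $n$. By Lemma 3, the projection $w$ of $\Sigma^{-1}\alpha$ onto $L$ satisfies $\|w-u\|_\Sigma\to0$. Hence

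$$\eta_L^2=w^\top\alpha\to cm=h^2.\qquad∎$$

## 6 Consequences for Small Samples

**Comparison with ordinary LDA**

The factor $1-d/n$ of (1) is absent from both theorems. As an example let $k=4$, $\Delta=6$, $d/n\to0.9$ and $p+q=o(n)$, so that $T\to0.1$. The error of ordinary LDA tends to about $0.183$. In every model satisfying (4), the asymptotic error of the one-sample rule is at most $0.055$ by Proposition 1. That of the held-out rule is at most $0.032$. Here $n'$ can be chosen with $q=o(n')$ and $n'=o(n)$, so the held-out sample is a vanishing fraction of the data.

**The price of using the sample twice**

For $k>1$, $\gamma=0$ and small $T$, Proposition 1 gives

$$h^2-g^2=T+O(T^2).$$

Both constants are sharp in this range. So, to first order, reusing the training data lowers the worst-case squared efficiency by exactly $T$.

**Forming the subgroups**

The number $T$ does not depend on the grouping, whereas $k$ and $p/n$ do.

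*Remark 1.* With a held-out second step of sufficient size, the best asymptotic guarantee is obtained from the grouping with the largest $h(k,T,p/n)$. When $p/n$ is negligible, this amounts to comparing condition numbers, as Nguyen et al. (2014) recommend.

## 7 Conclusion

We extended the error bound for two-step LDA in the normal model to estimated parameters and arbitrary common covariance. For the one-sample rule the bound is the asymptotic worst case when $0<kT\le2$. For the held-out rule it is the asymptotic worst case for all $T$, and no other second step does better. Sharpness refers to the class of models with a given $k$, not to each single covariance matrix. For $kT>2$ the bound of Theorem 1(a) remains valid, but we have not determined the exact worst case of the one-sample rule there.
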